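# Structural sign herdability is undecidable with a nonnegative input or with two snapshots: a classification by cycle types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed digraph is structurally sign ($\mathcal{SS}$) herdable if some choice of edge weights with the given signs allows the input to drive every state into the positive orthant. This paper asks when an exact test for this property can exist. We consider two continuous-time models: a time-invariant network with one leader and a nonnegative input, and a temporal network with a fixed switching order and unconstrained inputs. We prove that $\mathcal{SS}$ herdability is undecidable in both. In the second model, one leader and two snapshots suffice. We also classify both problems by the lengths and signs of the cycles that are allowed. They are decidable if no cycles are allowed. If cycles are allowed, but only self-loops or positive 2-cycles, they are Turing equivalent to the theory of the real exponential field. In every other case they are undecidable. As a consequence, with weights of modulus at most one, the time needed to herd an $n$-node network by a nonnegative input has no computable bound.

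## 1 Introduction

Many networks need not be steered to an arbitrary state. It is enough to raise all concentrations, levels or opinions above a threshold. This property is called herdability [1,2]. In such networks the sign of an interaction is usually better known than its strength, so one would like to read herdability from the signed digraph, as Lin's theorem reads controllability from an unsigned one [3].

Conditions based on signed walks and on special topologies appear in [1,2,4]. Pradeep and Tripathy [5] introduced $\mathcal{SS}$ herdability, proposed a layered-graph criterion for time-invariant networks with unconstrained inputs, and named temporal networks as the next problem. The case in which all snapshots share one digraph is studied in [6]. For changing digraphs, [7] gives a sufficient condition, observes that cycles bring trigonometric functions into the problem, and leaves arbitrary topologies open. A second question comes from the applications that motivate herdability. A heater, a drug or an advertising budget acts in one direction only. Controllability under this constraint is classical [8,9], but the conditions above allow inputs of both signs.

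For a time-invariant network with unconstrained inputs, some exact test must exist, because $\mathcal{SS}$ herdability is then a first-order statement about the real field. We show that this fails as soon as the input is nonnegative or the network switches once. The paper makes four contributions.

- *Undecidability for time-invariant networks:* No algorithm decides whether a signed digraph with one leader is $\mathcal{SS}$ herdable with a nonnegative input. This holds even if its only cycles are ten disjoint negative 2-cycles.

- *Undecidability for temporal networks:* The same is true with an unconstrained input, one leader and two snapshots. Hence no checkable condition can be necessary and sufficient in the setting of [7].

- *Classification by cycle types:* For every set of admissible cycle lengths and signs, we show that both problems are decidable, or equivalent to Tarski's exponential function problem, or undecidable, and we determine which.

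- *Herding time:* With a nonnegative input and weights of modulus at most one, the time needed for herding exceeds every computable bound in the number of nodes.

Encoding integers by the zeros of a sine goes back to Richardson [10]. Hilbert's tenth problem has also been used for matrix-exponential equations [11] and for qualitative simulation with nonlinear constraints [12]. Decidability of constrained reachability for numerically given linear systems is studied in [13]. Those problems allow numerical data or exact equations. Here the data consist of signs alone, and every requirement is a strict inequality. Our use of signs to enforce polynomial inequalities is in the spirit of Mnëv's universality theorem [14] and its application to sign patterns [15]. The new step is to make a signed digraph measure its own eigenvalues, their exponentials, and the spread in time of its input. No result below depends on the criteria in [5–7].

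Section 2 collects background and Section 3 states the problems. Section 4 builds digraphs that test inequalities. Sections 5 and 6 treat nonnegative inputs and temporal networks, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Notation and Background

### 2.1 Notation

We write $\mathbb N=\{0,1,2,\dots\}$. The $i$th unit vector is $e_i$, the all-ones vector is $\mathbf 1$, and inequalities between vectors are entrywise. A *measure* $\mu$ is always finite, nonnegative and compactly supported in $[0,\infty)$. We put
$$m_k=\int t^k\,d\mu,\qquad M_k=m_k/k!.$$
The unit mass at $t=1$ is $\delta_1$. Semialgebraic sets are given by first-order formulas with integer coefficients, and $\mathbb C$ is identified with $\mathbb R^2$.

### 2.2 Graph Theory

A *realization* of a signed digraph $\mathcal G$ on nodes $1,\dots,n$ is a matrix $A$ in which $a_{vw}$ has the sign of the edge $(w,v)$, and is zero if that edge is absent. We call $\mathcal G$ *rooted* if no edge enters node 1.

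Cycles are directed and simple. The *type* of a cycle is $(\ell,s)$, where $\ell$ is its length and $s$ is the product of its edge signs. The types $(1,+)$, $(1,-)$ and $(2,+)$ are *non-oscillatory*. All others are *oscillatory*.

### 2.3 Herdability

A system is herdable if, from every initial state, some admissible input brings all states above any given threshold in finite time. We use two models.

The first is
$$\dot x=Ax+e_1u,\qquad u(t)\ge 0, \tag{1}$$
with $u$ piecewise continuous. The digraph $\mathcal G$ is *$\mathcal{SS}$ herdable with a nonnegative input* if (1) is herdable for some realization $A$.

The second is a temporal network
$$\dot x=A_ix+B_iu,\qquad t\in[t_{i-1},t_i),\quad i=1,\dots,N, \tag{2}$$
with $u$ unconstrained and the target to be reached at time $t_N$. Following [7], it is *$\mathcal{SS}$ herdable* if it is herdable for some durations $T_i=t_i-t_{i-1}>0$ and some matrices with the prescribed signs. Let $\mathcal C(A,B)$ be the controllability matrix. The states reachable from zero form the subspace [16]
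$$\sum_{i=1}^N e^{A_NT_N}\cdots e^{A_{i+1}T_{i+1}}\operatorname{Im}\mathcal C(A_i,B_i). \tag{3}$$
By scaling the input, (2) is herdable exactly when (3) contains a positive vector.

### 2.4 Decision Problems

We use four known results. Let $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$, and let $\mathcal R_k=\mathbb Z[y_1,\dots,y_k,e^{y_1},\dots,e^{y_k}]$.

**(F1)** The real field has effective quantifier elimination (Tarski). Every open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities with real algebraic coefficients [17, Theorem 2.7.2]. Such a description can be found by search, since equality of semialgebraic sets is decidable.

**(F2)** The halting problem is many-one reducible to deciding whether an integer polynomial in nine variables has a zero in $\mathbb N^9$ (Matiyasevich; see [18]).

**(F3)** The theory of $\mathbb R_{\exp}$ is axiomatized by a recursive set of sentences together with its true existential sentences. It is decidable if Schanuel's conjecture holds [19]. Whether it is decidable unconditionally is Tarski's exponential function problem.

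**(F4)** If $g\in\mathcal R_k$ has a real zero, then it has one that is a nonsingular zero of some map $(f_1,\dots,f_k)$ with all $f_i\in\mathcal R_k$ [19,20].

## 3 Motivation and Problem Statement

With unconstrained inputs, herdability of a time-invariant network depends only on finitely many walk products. With a nonnegative input, it also depends on the phases of the network's oscillations.

**Example 1.** Let $a_{21}=-\alpha$, $a_{32}=-\beta$ and $a_{23}=\gamma$ with $\alpha,\beta,\gamma>0$, and let there be no other edges. With $r=\sqrt{\beta\gamma}$,
$$e^{At}e_1=\Big(1,\ -\frac{\alpha}{r}\sin rt,\ \frac{\alpha\beta}{r^2}(1-\cos rt)\Big)^{\!\top}.$$
A short pulse herds this network if the state is read when $\sin rt<0$. Starting from zero, no nonnegative input herds it before time $\pi/r$. If the edge $(3,2)$ is removed, no nonnegative input herds it at all, although the remaining path is controllable.

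For a set $\Lambda$ of cycle types, we therefore study the following problems.

- $\mathrm H^+(\Lambda)$: given a signed digraph whose cycles all have types in $\Lambda$, decide whether it is $\mathcal{SS}$ herdable with a nonnegative input.
- $\mathrm H^{\rm temp}(\Lambda)$: given a temporal network in which all cycles of all snapshots have types in $\Lambda$, decide whether it is $\mathcal{SS}$ herdable.

### 3.1 Test for herdability

A realization $A$ and a measure $\mu$ form a *positive pair* if $\int e^{At}e_1\,d\mu>0$.

**Proposition 1.** *The following are equivalent.*

1. *$\mathcal G$ is $\mathcal{SS}$ herdable with a nonnegative input.*
2. *$\mathcal G$ has a positive pair.*
3. *$\sum_{i=1}^n w_ie^{A\tau_i}e_1>0$ for some realization $A$ and some $w_i,\tau_i\ge0$.*

*Proof.* If $u$ steers zero to a positive vector at time $T$, take $d\mu=u(T-t)\,dt$ on $[0,T]$. This gives 1⇒2. Carathéodory's theorem for cones gives 2⇒3.

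Given 3, replace each point mass by a narrow pulse. By continuity, the resulting input steers zero to a positive vector at some time $T$. A large multiple of this input dominates both $e^{AT}x(0)$ and the threshold. ∎

A pair is *normalized* if $m_1=m_2=1$. When $n\ge2$, the measure of a positive pair is not concentrated at zero, so $\tau=m_2/m_1$ is positive. Replace $A$ by $\tau A$, and $\mu$ by a suitable multiple of its image under $t\mapsto t/\tau$. The result is a normalized positive pair. Note that $\tau\le\max\operatorname{supp}\mu$.

## 4 Signed Digraphs that Test Inequalities

In this section all digraphs are rooted and all pairs are normalized.

### 4.1 Walk series

The walk series of a node $v$ is the rational function $F_v(z)=\sum_{k\ge0}[A^ke_1]_vz^k$. Its first $n$ coefficients form row $v$ of the controllability matrix, and
$$F_1=1,\qquad F_v=z\sum_w a_{vw}F_w\quad(v\ne1). \tag{4}$$
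For a rational function $F=\sum\phi_kz^k$ with no pole at zero, put $L(F)=\sum\phi_kM_k$. The sum converges absolutely. Define
$$X_v(k)=L(z^kF_v).$$
Then $X_1(k)=M_k$, and the pair is positive exactly when $X_v(0)>0$ for all $v$. For $\mu=\delta_1$, the beta integral gives
$$L(z^{k+1}F)=\int_0^1\frac{(1-t)^k}{k!}\,\widehat F(t)\,dt,\qquad \widehat F(t)=\sum_i\frac{\phi_it^i}{i!}. \tag{5}$$

### 4.2 Tails, cells and free feeds

A *tail* of length $K$ at $v$ is a path $v=v^0\to v^1\to\dots\to v^K$ of positive edges, whose new nodes have no other incoming edges. We attach at most one tail to a node, and none to the new nodes of a tail. By (4), $F_{v^i}$ is a positive multiple of $z^iF_v$. So in a positive pair, $X_v(0),\dots,X_v(K)$ are all positive.

For $1\le i<K$ we call $(v,i)$ a *cell*, with *value* $2X_v(i+1)/X_v(i)$. The cell values of a tail determine $X_v(1),\dots,X_v(K)$ up to a positive factor. For the leader they determine $M_1,\dots,M_K$ exactly, since $M_1=1$. The cell $(1,1)$ has value 1.

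A *free feed* of order $K$ into $v$ consists of two new positive paths of length $K$ starting at the leader. Each new node of the first path sends a positive edge to $v$, and each new node of the second sends a negative edge. In (4), the feed adds the term $z(\gamma_1z+\dots+\gamma_Kz^K)$ to $F_v$. Every $\gamma\in\mathbb R^K$ can be realized. The new nodes have positive states when $\mu=\delta_1$.

**Lemma 1.** *Suppose that the only edges entering $v$ come from a free feed of order $K+1$. For $\mu=\delta_1$, the numbers $X_v(0),\dots,X_v(K)$ can be prescribed arbitrarily.*

*Proof.* Write $F_v=z\Gamma$. Then $\widehat\Gamma(t)=tq(t)$, where $q$ is an arbitrary polynomial of degree at most $K$. If all $K+1$ numbers vanish, (5) gives $\int_0^1tq^2\,dt=0$, so $q=0$. The linear map from $q$ to these numbers is injective, hence bijective. ∎

### 4.3 Sign tests

A *window* of length 2 is the vector $(1,p)$ attached to a cell of value $p$. A window of length 3 is the vector $(1,p,pp')$ attached to consecutive cells $(v,i),(v,i+1)$ of values $p,p'$. In both cases the entries are proportional to $2^kX_v(i+k)$, for $k=0,1$ or $k=0,1,2$.

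A *sign test* consists of windows $\omega_j$ of equal length starting at distinct cells $(v_j,i_j)$, signs $s_j$, and a target sign vector $(\sigma_0,\sigma_1,\dots)$. It is *passed* if $\sum_js_j\theta_j\omega_j$ has the target signs for some $\theta_j>0$.

A test is implemented by a new path with one node for each entry of the target. Its first node receives an edge of sign $\sigma_0s_j$ from $v_j^{\,i_j-1}$, for each $j$. Its $k$th edge has sign $\sigma_{k-1}\sigma_k$. By (4), the state of its node number $k=0,1,\dots$ is a positive multiple of
$$\sigma_k\sum_js_j\theta'_jX_{v_j}(i_j+k),$$
where the $\theta'_j>0$ are set freely by the incoming weights. Hence the new nodes can all be made positive exactly when the test is passed. They do not affect any other node.

We reserve the cells of one additional tail as *fresh cells*, and regard their values as arbitrary positive numbers. A relation among cell values is *expressible* if there is a finite list of tests that can be passed, for some values of the fresh cells, exactly when the relation holds. Expressible relations are closed under conjunction and existential quantification. The constant 1 is available as the value of the cell $(1,1)$.

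**Lemma 2.** *For positive $a,b,c,d$, the relations*
$$a<b,\qquad ab<cd,\qquad a+b<2c,\qquad 2c<a+b$$
*are expressible.*

*Proof.* **Order.** Test $\theta_1(1,a)-\theta_2(1,b)$ against $(+,-)$. The test is passed exactly when $a<b$. If both values belong to the same cell, interpose a fresh cell.

**Products.** Test $\theta_1(1,p,pp')-\theta_2(1,q,qq')$ against $(+,+,-)$. This asks for
$$\frac{pp'}{qq'}<\frac{\theta_2}{\theta_1}<\min\Big(1,\frac pq\Big),$$
which is possible exactly when $pp'<qq'$ and $p'<q'$. Take fresh cells with $p>a$, $p'>b$, $q<c$ and $q'<d$. This expresses the relation
$$\Pi(a,b,c,d):\quad ab<cd\ \text{ and }\ b<d.$$
Now $ab<cd$ holds exactly when $\Pi(a,b,h,h')$ and $\Pi(h',h,c,d)$ hold for some $h,h'>0$. Indeed, one can take $h'$ large and $hh'$ strictly between $ab$ and $cd$.

**Averages.** Take three fresh windows, rescaled as $\omega_j=(1/p_j,1,p_j')$. Using the first two parts, impose
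$$1/p_1>a,\quad p_1'>b,\quad 1/p_2>b,\quad p_2'>a,\quad 1/p_3<c,\quad p_3'<c. \tag{6}$$
Test $\theta_3\omega_3-\theta_1\omega_1-\theta_2\omega_2$ against $(+,-,+)$. If the test is passed, then
$$\theta_3c>\theta_1a+\theta_2b,\qquad \theta_3<\theta_1+\theta_2,\qquad \theta_3c>\theta_1b+\theta_2a.$$
Adding the outer inequalities and using the middle one gives $a+b<2c$. Conversely, if $a+b<2c$, take $\theta_1=\theta_2=1$ and $(a+b)/c<\theta_3<2$, and choose the fresh values close to their bounds in (6).

Reversing the inequalities in (6) and the target signs expresses $2c<a+b$ in the same way. ∎

**Proposition 2.** *Let $\mathcal G_0$ be a rooted digraph with tails, including one of length at least 2 at the leader. Let $\xi$ be the vector of its cell values, and let $\mathcal O$ be an open semialgebraic set of positive vectors. One can compute a rooted digraph $\mathcal G\supseteq\mathcal G_0$, with no new cycle and no new edge entering $\mathcal G_0$, such that:*

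*(a) every normalized positive pair of $\mathcal G$ has $\xi\in\mathcal O$;*

*(b) every positive pair $(A,\delta_1)$ of $\mathcal G_0$ with $\xi\in\mathcal O$ extends to a positive pair $(A',\delta_1)$ of $\mathcal G$.*

*Proof.* We first show that $\xi\in\mathcal O$ is expressible. Call a positive function $f$ of the values *available* if both $c<f$ and $c>f$ are expressible. If $f$ and $g$ are available, then $f<g$ is expressible. By Lemma 2, the variables and 1 are available, and so are $fg$ and $(f+g)/2$. For example, $c>fg$ holds exactly when $ab<c\cdot1$ for some $a>f$ and $b>g$.

Next, the function $\psi(h)=\frac12\big(\frac12(h^2+h)+1\big)$ is available, and
$$\psi(h)-h=\tfrac14(h-1)(h-2).$$
So $c>2$ holds exactly when $c>1$ and $\psi(c)>c$. Also, $c<2$ holds exactly when $\psi(h)<h$ for some $h>c$. Thus 2 is available, and so are sums. By moving negative terms to the other side and adding 1 to both sides, every strict polynomial inequality with integer coefficients is expressible.

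A positive algebraic number $\gamma$ is available. Indeed, on a rational interval that isolates $\gamma$, the sign of its minimal polynomial at $h$ tells on which side of $\gamma$ the point $h$ lies, and $c$ can be compared with such an $h$. Hence real algebraic coefficients are allowed.

Finally, the disjunction of $f_1>0,\dots,f_k>0$ holds exactly when $\sum h_if_i>0$ for some $h_i>0$. By (F1) and distributivity, $\xi\in\mathcal O$ is expressible, and the list of tests can be computed.

Add a node with a sufficiently long tail and a free feed, to supply the fresh cells. Then implement all the tests. A positive pair passes every test, which proves (a). For (b), Lemma 1 gives the fresh cells their required values while keeping their tail positive. The weights of the tests can then be chosen to make their nodes positive. ∎

## 5 $\mathcal{SS}$ Herdability with a Nonnegative Input

We now attach cycles and use Proposition 2 to constrain their eigenvalues.

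### 5.1 Cyclic blocks

**Lemma 3.** *For each cycle type there are a strongly connected signed digraph $\mathcal H$ whose cycles all have that type, a node $o$, a nonsingular realization $A_0$, an eigenvalue $\zeta$ of $A_0$, and an open semialgebraic set $\mathcal S\supseteq\{r\zeta:r>0\}$ with the following properties.*

*(a) In lowest terms, $f(z)=[(I-zA_0)^{-1}]_{oo}$ has denominator $Q_0(z)=\det(I-zA_0)$.*

*(b) Unless the type is $(1,+)$, every eigenvalue in $\mathcal S$ of every realization of $\mathcal H$ has nonpositive real part.*

*(c) If the type is oscillatory, then $\operatorname{Im}\zeta>0$. Otherwise $\zeta=\pm1$, and all realizations of $\mathcal H$ have real eigenvalues.*

*Proof.* All weights of $A_0$ will be $\pm1$. For $(\ell,s)\ne(3,-)$, let $\mathcal H$ be a single cycle. Then $f=1/(1-sz^\ell)$, and the eigenvalues of any realization are positive multiples of the $\ell$th roots of $s$. Choose $\zeta$ and $\mathcal S$ as follows.

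| Type | $\zeta$ | $\mathcal S$ |
|---|---|---|
| $(1,+)$ | $1$ | $\mathbb C$ |
| $(1,-)$, $(2,+)$ | $-1$ | $\operatorname{Re}\lambda<0$ |
| $(2,-)$, $(4,+)$ | $i$ | $\operatorname{Im}\lambda>0$ |
| $(3,+)$, $(4,-)$, all $\ell\ge5$ | a root in the open second quadrant | $\operatorname{Re}\lambda<0$ |

For $(3,-)$, take a negative triangle and attach a further negative triangle at each of its nodes. This gives nine nodes. Let $o$ lie on the central triangle, and put $y=z^3$. Expansion over disjoint cycles gives
$$Q_0=(1+y)^3+y,\qquad f=(1+y)^2/Q_0,$$
which is in lowest terms. The cubic in $y$ has positive derivative, so it has a nonreal root $y_0$. The three cube roots of $1/y_0$ are nonreal eigenvalues of $A_0$, and one of them has negative real part. Let $\zeta$ be this eigenvalue or its conjugate, and let $\mathcal S=\{\operatorname{Re}\lambda<0\}$. ∎

Fix such a block, and let $\nu$ be its number of nodes. For a rational function $F$ and a set $\mathcal K$ of $2\nu+3$ positive integers, consider the equations
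$$L\big(z^k(QF-U)\big)=0,\qquad k\in\mathcal K. \tag{7}$$
The unknowns are real polynomials $Q$ and $U$ with $Q(0)=1$, $\deg Q\le\nu$ and $\deg U\le\nu+2$. This is a square linear system.

**Lemma 4.** *There is a set $\mathcal K$, depending only on the block, with the following property. Let $\mu=\delta_1$ and $F=z^2+\kappa z^2f(rz)$ with $\kappa\neq0$. Then (7) is nonsingular for all $r>0$ outside a discrete set that does not depend on $\kappa$.*

*Proof.* After column operations, the determinant is $\pm\kappa^\nu D(r)$. Here $D(r)$ is the determinant with columns $(L(z^k\Phi))_{k\in\mathcal K}$, where $\Phi$ runs through
$$z^3f(rz),\dots,z^{\nu+2}f(rz),\quad 1,z,\dots,z^{\nu+2}.$$
The function $D$ is entire, so it suffices to arrange $D(1)\ne0$.

At $r=1$ these functions are linearly independent. Indeed, if $z^3Vf$ is a polynomial and $\deg V<\nu$, then $Q_0$ divides $V$ by Lemma 3(a), so $V=0$. For a nonzero combination $\Phi$, the numbers $L(z^k\Phi)$ with $k\ge1$ cannot all vanish. Otherwise, by (5), the nonzero entire function $\widehat\Phi$ would be orthogonal on $[0,1]$ to all polynomials. So the matrix with rows indexed by all $k\ge1$ has full column rank. Choose $\mathcal K$ to index independent rows. ∎

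### 5.2 Inputs that are close to an impulse

A nonnegative input may be spread out in time, which would blur the phases of the cycles. The spread is measured by $m_3-1$, and this number can be read from the leader's tail. Put
$$Z(\lambda)=1+\int(e^{\lambda t}-1)\,d\mu=1+\lambda L\Big(\frac z{1-\lambda z}\Big). \tag{8}$$

**Lemma 5.** *Let $m_1=m_2=1$. Then $m_3\ge1$, and the following hold.*

*(a) If $\operatorname{Re}\lambda\le0$, then $|Z(\lambda)-e^\lambda|\le|\lambda|^2\sqrt{m_3-1}$.*

*(b) If $\lambda>0$ and $\lambda_*>2\lambda+1$, then $|Z(\lambda)-e^\lambda|\le\lambda^2\sqrt{(m_3-1)Z(\lambda_*)}$.*

*Proof.* The measure $d\rho=t\,d\mu$ is a probability measure with mean 1 and variance $m_3-1$. Let
$$g(t)=\frac{e^{\lambda t}-1}{t}=\lambda\int_0^1e^{s\lambda t}\,ds.$$
Then $Z(\lambda)-e^\lambda=\int(g(t)-g(1))\,d\rho$. In case (a), $|g'|\le|\lambda|^2/2$ on $[0,\infty)$, and the Cauchy–Schwarz inequality gives the claim.

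In case (b), $|g(t)-g(1)|\le\frac12\lambda^2|t-1|\max(e^{\lambda t},e^\lambda)$. Moreover,
$$e^{2\lambda}\le\int e^{2\lambda t}\,d\rho\le\int\!\!\int_0^{\lambda_*}e^{st}\,ds\,d\rho=Z(\lambda_*)-1,$$
where the first step is Jensen's inequality. The claim again follows from Cauchy–Schwarz. ∎

### 5.3 The classification

The next result turns any open semialgebraic condition on eigenvalues and their exponentials into a herdability question.

**Proposition 3.** *Fix a cycle type and its block $\mathcal H$. Given an open semialgebraic set $\mathcal W\subseteq\mathbb C^{2J}$, one can compute a rooted digraph $\mathcal G$ with the following properties. Its cycles are exactly those of $J$ disjoint copies of $\mathcal H$, or of $J+1$ copies for the type $(1,+)$.*

*(a) If $(A,\mu)$ is a positive pair, then $(\lambda_j,e^{\lambda_j})_{j=1}^J\in\mathcal W$ for some numbers $\lambda_j$, where $\lambda_j$ is an eigenvalue of the $j$th block of $\tau A$ and $\tau=m_2/m_1$.*

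*(b) If $(r_j\zeta,e^{r_j\zeta})_{j=1}^J\in\mathcal W$ for some $r_j>0$, then $e^Ae_1>0$ for some realization $A$.*

The proof is in Appendix A.

**Theorem 1.** *Let $\Lambda$ be a set of cycle types.*

*(i) If $\Lambda$ is empty, then $\mathrm H^+(\Lambda)$ is decidable.*

*(ii) If $\Lambda$ is nonempty and contains only non-oscillatory types, then $\mathrm H^+(\Lambda)$ is Turing equivalent to the theory of $\mathbb R_{\exp}$. In particular, it is decidable if Schanuel's conjecture holds.*

*(iii) If $\Lambda$ contains an oscillatory type, then the halting problem is many-one reducible to $\mathrm H^+(\Lambda)$, which is therefore undecidable. This holds already for digraphs whose cycles are those of ten disjoint copies of one fixed block. For the type $(2,-)$, these are ten disjoint negative 2-cycles.*

The proof is in Appendix B.

**Corollary 1.** *There is no computable function $T(n)$ with the following property: every $n$-node digraph that is $\mathcal{SS}$ herdable with a nonnegative input has a realization with all $|a_{vw}|\le1$ in which some nonnegative input steers zero to a positive vector within time $T(n)$.*

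*Proof.* Let $\mathcal G_P$ be the digraph built in Appendix B from a polynomial $P$, and let it have $n$ nodes. Suppose that it is herded within time $T$ with all $|a_{vw}|\le1$. Then $\tau\le T$, so $|\lambda_j|\le nT$ in Proposition 3(a). Appendix B then gives a zero $y\in\mathbb N^9$ of $P$ with $2\pi(y_j+1)\le nT+1$. A computable $T(n)$ would thus reduce the solvability of $P=0$ to a finite search, contradicting (F2). ∎

**Remark 1.** Failure of structural controllability is always certified by an inaccessible node or a dilation [3]. By Theorem 1(iii), the digraphs that are not $\mathcal{SS}$ herdable with a nonnegative input do not form a recursively enumerable set. So no family of algorithmically recognizable obstructions accounts for all of them.

**Remark 2.** Instability is not the cause. Replacing $A$ by $A-\gamma I$ only multiplies $\mu$ by $e^{-\gamma t}$, so a damping rate common to all nodes does not change herdability of (1). For the type $(2,-)$, the damped matrices in our construction are Hurwitz for every $\gamma>0$.

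## 6 $\mathcal{SS}$ Herdability of Temporal Networks

We now remove the constraint on the input and allow one switch. Given a rooted digraph $\mathcal G$, define a temporal network $\mathcal T(\mathcal G)$ by adding a node 0, which is the only leader in both snapshots. The first snapshot has the single positive edge $(0,1)$. The second snapshot is $\mathcal G$, with node 0 isolated.

**Lemma 6.** *$\mathcal T(\mathcal G)$ is $\mathcal{SS}$ herdable if and only if $e^Ae_1>0$ for some realization $A$ of $\mathcal G$.*

*Proof.* By (3), the reachable subspace is spanned by $e_0$ and $(0,e^{AT_2}e_1)$. The entry of the second vector at node 1 equals 1, since $\mathcal G$ is rooted. So the subspace contains a positive vector exactly when $e^{AT_2}e_1>0$. Finally, $T_2A$ is again a realization. ∎

**Theorem 2.** *Statements (i)–(iii) of Theorem 1 hold with $\mathrm H^{\rm temp}(\Lambda)$ in place of $\mathrm H^+(\Lambda)$. The upper bounds hold for any number of snapshots and inputs. The lower bounds hold with one leader and two snapshots, the first of which has a single edge.*

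The proof is in Appendix C. The proof of Lemma 6 shows that the lower bounds also hold when the two durations are prescribed.

**Remark 3.** By Lemma 6 and Theorem 2, it is undecidable whether a sign pattern allows a matrix whose exponential has a positive first column. For the inverse in place of the exponential, the question is decidable by (F1).

## 7 Conclusion

An exact algorithmic test for $\mathcal{SS}$ herdability cannot exist for arbitrary time-invariant networks with a nonnegative input, or for arbitrary temporal networks with two snapshots. In both models the boundary is set by the admissible cycles. Acyclic networks can be decided. Self-loops and positive 2-cycles lead exactly to Tarski's exponential function problem. Any other cycle type leads to undecidability.

These are worst-case results, and the networks we construct are large. They leave room for sufficient conditions and for exact tests on special topologies. We do not know the least number of negative 2-cycles for which the problems are undecidable; it is at most ten.

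## Appendix

### A Proof of Proposition 3

*Construction:* Take $\mathcal K$ from Lemma 4. It is a constant of the fixed block. Put $K=\max\mathcal K+\nu+2$. The digraph $\mathcal G_0$ consists of the leader and $J$ copies of $\mathcal H$. Every node of every copy has a free feed of order 2. The leader and the node $o$ of each copy have tails of length $K$.

Consider one copy, with weight matrix $A_{\mathcal H}$. By (4), the vector of its walk series is
$$(I-zA_{\mathcal H})^{-1}(\alpha z^2+\beta z^3), \tag{9}$$
where $\alpha,\beta\in\mathbb R^\nu$ are set freely by the feeds. Hence $QF_o=U$, where $Q=\det(I-zA_{\mathcal H})$ and $\deg U\le\nu+2$. In particular, $(Q,U)$ solves (7) with $F=F_o$.

Suppose that $\lambda\ne0$, $Q(1/\lambda)=0$ and $U(1/\lambda)\ne0$. Define the polynomials
$$R=\frac{Q}{1-\lambda z},\qquad V=\frac{U-U(1/\lambda)}{1-\lambda z}.$$
Then $zRF_o=U(1/\lambda)\,z/(1-\lambda z)+zV$. By (8),
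$$Z(\lambda)=1+\frac{\lambda}{U(1/\lambda)}\big(L(zRF_o)-L(zV)\big). \tag{10}$$

The system (7) and the right side of (10) involve only $M_1,\dots,M_K$ and $X_o(1),\dots,X_o(K)$. The cell values determine the former exactly and the latter up to a positive factor. That factor rescales $U$, but changes neither $Q$ nor the value of (10). We fix it by setting $X_o(1)=1$. In this way (7), (10) and $m_3=6M_3$ make sense for any positive vector $\xi$ of cell values.

Let $\mathcal O$ be the set of all $\xi$ that satisfy the following three conditions.

1. For each copy $j$, the system (7) is nonsingular. Call its solution $(Q_j,U_j)$.
2. There are nonzero $\lambda_j\in\mathcal S$ with $Q_j(1/\lambda_j)=0$ and $U_j(1/\lambda_j)\ne0$, for which the next condition holds.
3. Let $Z_j$ be the right side of (10), and let $\varepsilon_j=|\lambda_j|^2\sqrt{|m_3-1|}$. Then $(\lambda_j,Z_j')_{j=1}^J\in\mathcal W$ whenever $|Z_j'-Z_j|\le\varepsilon_j$ for all $j$.

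For the type $(1,+)$, all the $\lambda_j$ are real, and we make three changes. We add one more copy, indexed by $*$ and subject to conditions 1 and 2. We require $\lambda_*>2\lambda_j+1$ for all $j\le J$. We also use $\varepsilon_j=\lambda_j^2\sqrt{|m_3-1|\,|Z_*|}$.

The set $\mathcal O$ is semialgebraic by (F1). It is also open. Indeed, $Q_j$ and $U_j$ depend continuously on $\xi$. The number $\lambda_j$ is a root of the monic polynomial $z^\nu Q_j(1/z)$, so a nearby root exists for every nearby $\xi$. The numbers $Z_j$ and $\varepsilon_j$ depend continuously on $\xi$ and these roots. Finally, condition 3 places a compact set inside the open set $\mathcal W$.

Let $\mathcal G$ be the digraph that Proposition 2 produces from $\mathcal G_0$ and $\mathcal O$.

*Necessity (a):* Normalize the positive pair, which replaces $A$ by $\tau A$. By Proposition 2(a), $\xi\in\mathcal O$. Since (7) is nonsingular, its solution is the true pair $(Q,U)$, up to the scaling of $U$. So $\lambda_j$ is an eigenvalue of the $j$th block, and $Z_j=Z(\lambda_j)$.

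Lemmas 3(b) and 5(a) give $|e^{\lambda_j}-Z_j|\le\varepsilon_j$. For the type $(1,+)$, each $\lambda_j$ is a positive loop weight, and Lemma 5(b) gives the same bound. Condition 3 with $Z_j'=e^{\lambda_j}$ proves (a).

*Sufficiency (b):* Since $\mathcal W$ is open, we may perturb the $r_j$ to avoid the discrete set of Lemma 4. For the type $(1,+)$, also choose $r_*>2\max_j r_j+1$ outside that set. Take $\mu=\delta_1$. In copy $j$, choose
$$A_{\mathcal H}=r_jA_0,\qquad \alpha=\mathbf 1+\kappa e_o,\qquad \beta=-A_{\mathcal H}\mathbf 1.$$
Then (9) becomes
$$z^2\mathbf 1+\kappa z^2(I-zr_jA_0)^{-1}e_o.$$
At $\kappa=0$, every node of $\mathcal G_0$ has a positive state. So the same is true for a small $\kappa\ne0$.

Now $F_o=z^2+\kappa z^2f(r_jz)$, and condition 1 holds by Lemma 4. By Lemma 3(a), $F_o$ has denominator $Q_0(r_jz)$ in lowest terms. Thus $Q_j$ and $U_j$ are coprime, and $\lambda_j=r_j\zeta$ satisfies condition 2. Since $m_3=1$, we have $\varepsilon_j=0$ and $Z_j=e^{\lambda_j}$. So condition 3 is the hypothesis of (b). Hence $\xi\in\mathcal O$, and Proposition 2(b) completes the proof. ∎

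### B Proof of Theorem 1

**Upper bounds in (i) and (ii).** We use statement 3 of Proposition 1. If $\mathcal G$ is acyclic, then every realization is nilpotent, and $e^{A\tau}$ is a polynomial in $A$ and $\tau$. The statement is then decidable by (F1).

Suppose that all cycles are non-oscillatory. Apart from loops, each strong component is then a tree with both orientations of each edge, and $a_{vw}a_{wv}>0$ on its edges. Its matrix is diagonally similar to a symmetric matrix, so every realization has real spectrum (see also [21]).

A matrix $X$ with real spectrum can be written as $Y(D+E)Y^{-1}$, with $Y$ real and invertible, $D$ real diagonal, $E^n=0$ and $DE=ED$. For any such decomposition,
$$e^X=Ye^D\sum_{k<n}\frac{E^k}{k!}\,Y^{-1}.$$
So statement 3 translates effectively into a sentence about $\mathbb R_{\exp}$.

**Part (iii).** Fix an oscillatory type in $\Lambda$, and let $P\in\mathbb Z[y_1,\dots,y_9]$. Write $\vartheta_j=\operatorname{Im}\lambda_j$. Let $\mathcal W$ consist of the points $(\lambda_j,Z_j)_{j=1}^{10}$ for which some $\eta\in(0,\frac1{10})$ satisfies the following.

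- $Z_j\ne0$ and $\big|Z_j/|Z_j|-1\big|<\eta$ for all $j$.
- $6<\vartheta_{10}<7$.
- Whenever $|\varphi_j-\vartheta_j|\le2\eta$ for all $j$, the numbers $y_j=\varphi_j/\varphi_{10}-1$, for $j\le9$, satisfy $y_j>-1$ and $|P(y)|<1$.

This set is semialgebraic. It is open, being a union over $\eta$ of open sets. Let $\mathcal G_P$ be the digraph given by Proposition 3.

*Sufficiency:* Suppose that $P(y)=0$ with $y\in\mathbb N^9$, and put $y_{10}=0$. Choose $r_j>0$ with $\operatorname{Im}(r_j\zeta)=2\pi(y_j+1)$. Then each $e^{r_j\zeta}$ is a positive real number. The three conditions hold for small $\eta$, by continuity of $P$. By Proposition 3(b), $e^Ae_1>0$ for some realization $A$.

*Necessity:* Suppose that $\mathcal G_P$ has a positive pair. Proposition 3(a) gives a point $(\lambda_j,e^{\lambda_j})_j\in\mathcal W$, so $|e^{i\vartheta_j}-1|<\eta$. An arc of at most a half-circle is at most $\pi/2$ times as long as its chord. Hence $|\vartheta_j-2\pi n_j|<2\eta$ for some integers $n_j$.

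The second condition forces $n_{10}=1$. Apply the third with $\varphi_j=2\pi n_j$. The integers $y_j=n_j-1$ are nonnegative and satisfy $|P(y)|<1$, so $P(y)=0$. Also, $2\pi(y_j+1)\le|\lambda_j|+1$, as used in Corollary 1.

By Proposition 1, $\mathcal G_P$ is $\mathcal{SS}$ herdable with a nonnegative input exactly when $P$ has a zero in $\mathbb N^9$. Now (F2) proves (iii).

**Lower bound in (ii).** Fix a type in $\Lambda$. A *strict system* is a finite set of inequalities $g>0$ with $g\in\mathcal R_k$. We first reduce the solvability of strict systems to herdability.

Let $\mathcal W\subseteq\mathbb C^{4k}$ be defined by $\operatorname{Re}Z_j>0$ for $j\le 2k$, together with the given inequalities after the substitutions
$$y_i\mapsto\operatorname{Re}(\lambda_{2i-1}-\lambda_{2i}),\qquad e^{y_i}\mapsto\frac{\operatorname{Re}Z_{2i-1}}{\operatorname{Re}Z_{2i}}.$$
This set is open and semialgebraic. The blocks have real eigenvalues, so by Proposition 3(a), a positive pair yields a solution of the system. Conversely, every real number is a difference of two positive multiples of $\zeta=\pm1$. So by Proposition 3(b), a solution yields a realization with $e^Ae_1>0$.

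It remains to decide the theory of $\mathbb R_{\exp}$ with an oracle for strict systems. The theory is complete, so by (F3) it suffices to enumerate its true existential sentences. By introducing extra variables, each existential sentence can be effectively put in the form $\exists y\ g(y)=0$ with $g\in\mathcal R_k$.

A *certificate* for $g$ consists of a map $\mathbf f=(f_1,\dots,f_k)$ with entries in $\mathcal R_k$, a closed box $\mathcal B$ with rational vertices and nonempty interior, and an integer $C>0$, such that:

1. each $f_i$ is negative on the lower $i$th face of $\mathcal B$ and positive on the upper one;
2. no point in the interior of $\mathcal B$ satisfies $g^2>C\sum_if_i^2$.

Condition 1 can be confirmed by interval arithmetic whenever it holds. Condition 2 is decided by the oracle. So certificates can be enumerated.

If a certificate exists, the Poincaré–Miranda theorem gives a zero of $\mathbf f$ in the interior of $\mathcal B$. By condition 2, $g$ vanishes there.

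Conversely, suppose that $g$ has a zero. By (F4), it has a zero $y^*$ that is a nonsingular zero of some $\mathbf f$. Multiply $\mathbf f$ by an integer matrix so that its Jacobian at $y^*$, after division by a positive scalar, is close to the identity. Then condition 1 holds on a small rational cube nearly centered at $y^*$. On this cube,
$$|g(y)|\le C_1\|y-y^*\|\le C_2\|\mathbf f(y)\|$$
for some constants $C_1,C_2$. So condition 2 holds for large $C$.

Thus $g$ has a zero exactly when it has a certificate, which proves (ii). ∎

### C Proof of Theorem 2

The network (2) is $\mathcal{SS}$ herdable exactly when there are weights, durations and a positive vector in (3). The descriptions of the matrix exponential in Appendix B turn this into a sentence about the real field in case (i), and about $\mathbb R_{\exp}$ in case (ii).

Each reduction in Appendix B produces a rooted digraph $\mathcal G$ with two properties. If the given instance is solvable, then $e^Ae_1>0$ for some realization. If it is not solvable, then $\mathcal G$ has no positive pair, and in particular none with $\mu=\delta_1$. By Lemma 6, the instance is solvable exactly when $\mathcal T(\mathcal G)$ is $\mathcal{SS}$ herdable. The snapshots of $\mathcal T(\mathcal G)$ have no cycles other than those of $\mathcal G$. ∎
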